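# The exchange rate between labels and unlabeled data for near-uniform distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number of labels needed to actively learn a homogeneous linear separator depends on the amount of unlabeled data, when the data are separable and their density is within a factor $\lambda\ge2$ of uniform on the unit sphere in $\mathbb R^d$. For fixed $d\ge3$, constant confidence, small error rate $\epsilon\le\lambda^{-2}$, and a pool of $m\ge 50d/\epsilon$ points, the worst-case label complexity is
$$\Theta\Big(\log\frac1\epsilon+\Big(\frac{\lambda^2}{\epsilon m}\Big)^{1-2/d}\Big).$$
Given $d,\lambda,\epsilon$, one distribution attains this for all such $m$. For growing $d$, and with no relation assumed between $\epsilon$ and $\lambda$, we determine the label complexity up to logarithmic factors. In particular, the factor $\lambda^2$ by which Dasgupta's splitting analysis enlarges the pool is necessary.

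## 1 Introduction

An active learner spends two resources, labels and unlabeled points. Dasgupta [7] showed that the second can sometimes pay for the first. Suppose we are learning homogeneous linear separators in $\mathbb R^d$ to error $\epsilon$, and the input density is within a factor $\lambda$ of uniform on the sphere. The earlier analysis of query-by-committee [11] charged a power of $\lambda$ in labels. Corollary 14 of [7] implies that $d\,\mathrm{polylog}(d\lambda/\epsilon)$ labels suffice, if the pool grows from about $d/\epsilon$ points to about $d\lambda^2/\epsilon$.

Is the larger pool needed? The two factors of $\lambda$ come from two separate worst-case comparisons with the uniform distribution, and it is not evident that both can be tight. And what can be done with a pool of intermediate size?

We answer both questions. Let $L^*$ be the number of labels needed, for the worst such distribution, with a pool of size $m$. Write
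$$\alpha=1-\frac2d,\qquad N=\min\Big\{\frac\lambda\epsilon,\ \frac{d\lambda^2}{\epsilon m}\Big\},\qquad K=\min\Big\{\frac1\epsilon,\ N^\alpha\Big\},\qquad \Lambda=\min\{d,\ \ln (d\lambda)\}.$$
We show that for all $d\ge3$, $\lambda\ge2$, $\epsilon\le1/100$ and $m\ge50d/\epsilon$,
$$c\,d\Big(\ln\frac1\epsilon+\frac{K}{\Lambda^{15/2}}\Big)\ \le\ L^*\ \le\ C\,d\Big(\ln\frac\lambda\epsilon+(1+K)\Lambda^{1/2}\Big),\tag{$*$}$$
where $c,C>0$ are absolute constants. The lower bound holds even if the learner knows the distribution, and the upper bound does not need this knowledge.

When $\epsilon\le\lambda^{-2}$, we have $K=(d\lambda^2/\epsilon m)^{1-2/d}$, with three consequences.

- To get by with $d\,\mathrm{polylog}(d\lambda/\epsilon)$ labels, a learner needs $d\lambda^2/\epsilon$ unlabeled points, up to logarithmic factors. So the pool size in [7] is essentially optimal.
- In fixed dimension the two sides of $(*)$ agree up to constants. With a pool of size $\Theta(1/\epsilon)$, as in supervised learning, the answer is $\Theta(\log 1/\epsilon+\lambda^{2-4/d})$. In $\mathbb R^3$, for instance, the price of non-uniformity is an additive $\lambda^{2/3}$.
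- Once $d\ge\ln\lambda$, the two resources trade one for one. Between the two pool sizes above, $(\#\text{labels})\times(\#\text{unlabeled points})$ equals $d^2\lambda^2/\epsilon$ up to logarithmic factors.

The hard distributions are dense on a thin ring near the decision boundary, where queries are uninformative, and sparse on the rest of the surrounding band, where queries would help. The same construction shows that the splitting parameters of [7] are optimal, and that under a little adversarial noise no pool is large enough to remove the dependence on $\lambda$.

## 2 Sample complexity bounds

### 2.1 A motivating example

We begin with an informal calculation in $\mathbb R^3$. Let $g_0$ be the separator whose boundary is the equator. Consider also the separators obtained by tilting it through a small angle $\theta$, in any direction. They all agree outside the band of latitudes $[-\theta,\theta]$.

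Give this band density $1/\lambda$, except on the ring between latitudes $-\theta(1-\gamma)$ and $-\theta(1-2\gamma)$, which gets density $\lambda$. A tilted boundary just dips through the ring, cutting off an arc of length about $\sqrt\gamma$ and mass about $\lambda\theta\gamma^{3/2}$. Choose $\gamma$ to make this mass a few times $\epsilon$. There is then room for about $(\lambda\theta/\epsilon)^{1/3}$ disjoint arcs, and a learner confined to the ring must try them one at a time.

The sparse part of the band would permit a binary search, like the trace component in the three-dimensional example of [7]. But its mass is about $\theta/\lambda$, so the pool probably misses it if $\theta$ is a small multiple of $\lambda/m$. This suggests that $(\lambda^2/\epsilon m)^{1/3}$ labels are needed. We will make this rigorous, extend it to every dimension, and show that no other distribution is much worse.

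### 2.2 Basic definitions

Let $\sigma$ be the uniform distribution on the unit sphere in $\mathbb R^d$, and let $\mathcal U_\lambda$ be the set of distributions $\mathbb P$ with $\sigma/\lambda\le\mathbb P\le\lambda\sigma$. The class $\mathcal H$ consists of the functions $h_w(x)=\mathrm{sign}(w\cdot x)$ for $w\ne0$, with $\mathrm{sign}(0)=+1$. Two hypotheses at angle $\phi$ disagree on a set of $\sigma$-mass $\phi/\pi$.

A learner receives $m$ independent points from $\mathbb P$ and adaptively asks for the labels of at most $L$ of them. It may be randomized, and may output any classifier. Let $L_{\mathbb P}(\epsilon,m)$ be the least $L$ for which some learner has, for every target in $\mathcal H$, probability at least $3/4$ of achieving error at most $\epsilon$. Define $L^*=\sup_{\mathbb P\in\mathcal U_\lambda}L_{\mathbb P}(\epsilon,m)$.

Throughout, we assume
$$d\ge3,\qquad\lambda\ge2,\qquad\epsilon\le1/100,\qquad m\ge50d/\epsilon.$$
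The quantities $\alpha,N,K,\Lambda$ are as in the introduction; note that $N\le\lambda^2$. We put $D=d-1$ and $\ell=\ln(d\lambda)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use three standard facts about a uniform unit vector $u\in\mathbb R^n$, $n\ge2$, and a fixed unit vector $v$.

- **(F1)** $\mathbb E\,e^{a\cdot u}\le e^{\|a\|^2/2n}$ for all $a$. Hence $\Pr(u\cdot v\ge s)\le e^{-ns^2/2}$ for $s\ge0$.
- **(F2)** $u\cdot v$ has density $\kappa_n(1-s^2)^{(n-3)/2}$, where $\sqrt n/5\le\kappa_n\le\sqrt n/2$.
- **(F3)** A cap of angular radius $\phi\le\pi/2$ has mass $G_n(\phi)=\kappa_n\int_0^\phi\sin^{n-2}\psi\,d\psi\le\frac12\phi^{n-1}$.

Most of our arguments take place near one hypothesis. Fix a unit vector $w$, the *pole*, and let $x'$ be the projection of $x$ onto $w^\perp\cong\mathbb R^D$. We describe $x$ by
$$u=\frac{x'}{\|x'\|},\qquad \xi=\frac{w\cdot x}{\|x'\|}.$$
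Under $\sigma$ these are independent, $u$ is uniform, and by (F2) $\xi$ has density $\kappa_d(1+\xi^2)^{-d/2}$. This density is at most $\sqrt d/2$ everywhere, and at least $\sqrt d/6$ when $|\xi|\le1/(2\sqrt d)$.

The *chart* with pole $w$ and scale $\theta>0$ consists of the hypotheses
$$g_v(x)=h_{w+\theta v}(x)=\mathrm{sign}(\xi+\theta\,v\cdot u),\qquad v\in w^\perp,\ \|v\|\le1 .$$
These are the hypotheses within angle $\arctan\theta$ of $g_0=h_w$, so $\sigma(g_v\ne g_0)\le\theta/\pi$. As in margin-based active learning [2, 3], their disagreements are concentrated in a narrow band.

**Lemma 1** *For $b\ge1$, let $W=\{|\xi|\le b\theta/\sqrt D\}$. Then $\sigma(W)\le2b\theta$, and every $g_v$ in the chart satisfies $\sigma(\{g_v\ne g_0\}\setminus W)\le2\theta e^{-b^2/2}$.*

*Proof.* The first claim follows from the bound on the density of $\xi$. For given $u$, the values of $\xi$ outside $W$ at which $g_v\ne g_0$ form an interval of length $\theta(|v\cdot u|-b/\sqrt D)_+$. By (F1) its expected length is at most
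$$2\theta\int_{b/\sqrt D}^\infty e^{-Dr^2/2}\,dr\le \frac{2\theta e^{-b^2/2}}{\sqrt D}.$$
Multiply by $\sqrt d/2$. ∎

### 2.3 Lower bound

The logarithmic term comes from the usual counting argument [14].

**Lemma 2** *If $\mathbb P\ge\sqrt\epsilon\,\sigma$, then $L_{\mathbb P}(\epsilon,m)\ge c\,d\ln(1/\epsilon)$. In particular $L^*\ge c\,d\ln(1/\epsilon)$.*

*Proof.* Choose the target uniformly at random. The targets within error $\epsilon$ of a given classifier lie in a cap of radius $2\pi\sqrt\epsilon\le\pi/5$. With the pool and the learner's coins fixed, there are at most $2^L$ possible outputs. So (F3) gives $2^{L-1}(2\pi\sqrt\epsilon)^{d-1}\ge3/4$. ∎

We now define the hard distributions. Fix a chart, numbers $0<s<s'\le\beta$, and a weight $\mu$. The *band* and the *ring* are
$$W=\{|\xi|\le\beta\theta\},\qquad A=\{-\theta s'\le\xi\le-\theta s\}\subset W,$$
and the distribution is
$$\mathbb P=\frac1\lambda\,\sigma+\mu\,\sigma(\cdot\mid A)+\Big(1-\frac1\lambda-\mu\Big)\,\sigma(\cdot\mid W^c).$$
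Draws from the first component are *background points*, and draws from the second are *ring points*. We require
$$\beta\theta\le\frac1{2\sqrt d},\qquad \mu\le\min\Big\{\frac12,\ \frac{\lambda\theta\sqrt d\,(s'-s)}{12}\Big\}.\tag{1}$$
These conditions give $\sigma(W)\le1/2$ and $\mu\le\lambda\sigma(A)/2$. The density of $\mathbb P$ is then at most $2$ outside $W$, at most $1/\lambda+\lambda/2$ on $A$, and exactly $1/\lambda$ on $W\setminus A$. Thus $\mathbb P\in\mathcal U_\lambda$.

From here to the end of this subsection, $v$ is a unit vector of $w^\perp$. For $x\in A$,
$$g_0(x)=-1,\qquad g_v(x)=+1\ \text{ if }u\cdot v\ge s',\qquad g_v(x)=-1\ \text{ if }u\cdot v<s.\tag{2}$$

#### Low dimension

**Lemma 3** *Let $\theta\le1/(2\sqrt d)$, and suppose that*
$$p=p(\theta)=\max\Big\{20\epsilon,\ \Big(\frac{720\sqrt d\,\epsilon}{\lambda\theta}\Big)^{\alpha}\Big\}<\frac12 .$$
*Then there are $s,s'$ with $\Pr(u\cdot v\ge s)=p$ and $\Pr(u\cdot v\ge s')\ge p/2$ such that (1) holds with $\beta=1$ and $\mu=10\epsilon/p$.*

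*Proof.* Choose $\phi$ with $G_D(\phi)=p$; by (F3), $\phi\ge p^{1/(d-2)}$. Let $a=1-1/(2D)$, $s=\cos\phi$ and $s'=\cos a\phi$. Since $\sin a\psi\ge a\sin\psi$, we have $G_D(a\phi)\ge a^{D-1}p\ge p/2$. Moreover
$$s'-s=2\sin\frac{(1+a)\phi}2\,\sin\frac{(1-a)\phi}2\ \ge\ \frac{2(1-a^2)\phi^2}{\pi^2}\ \ge\ \frac{p^{2/(d-2)}}{6d}.$$
As $1+2/(d-2)=1/\alpha$, the last expression in (1) is at least $\lambda\theta p^{1/\alpha}/(72\sqrt d\,p)\ge10\epsilon/p$. Finally, $\mu\le1/2$ because $p\ge20\epsilon$. ∎

**Theorem 4** $L^*\ge cK/d^{3/2}$.

*Proof.* Take $\theta=\min\{1/(2\sqrt d),\ \lambda/(2m)\}$ and $p=p(\theta)$. Then $\lambda\theta/\epsilon\ge N/(2d)$, so $1/p\ge K/(1440\,d^{3/2})$. If $p\ge1/2$, the theorem follows from Lemma 2. Otherwise use the distribution of Lemma 3. By (2), $\mathbb P(g_v\ne g_0)\ge\mu p/2>2\epsilon$ for every $v$.

Pick $v$ uniformly at random, and run a successful learner on targets $g_0$ and $g_v$ with the same pool and coins. No output is acceptable for both, so the runs differ with probability at least $1/2$.

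The two targets agree outside $W$. So the runs can differ for only two reasons.

- Some background point in the pool has $g_v\ne g_0$. This has probability at most $m\theta/(\pi\lambda)<1/6$.
- The run on $g_0$ queries a ring point that $g_v$ labels positive. That run is independent of $v$, so by (2) this has probability at most $Lp$.

Therefore $L\ge1/(3p)$. ∎

#### High dimension

So far the learner has only had to find one positive ring point. When $d$ is large it must find nearly $d$ of them, and the early ones give little help in locating the later ones. To show this we adapt a path-counting argument of Diakonikolas, Kane and Ma [8].

**Theorem 5** *There are absolute constants $C,c$ such that if $d\ge C\ell^3$, then $L^*\ge c\,dK/\ell^{15/2}$.*

*Proof.* Let $c_1$ be a small absolute constant, and set $q=\ell^{9/2}/(c_1K)$. If $q>e^{-8}$, then $K=O(\ell^{9/2})$ and Lemma 2 suffices. So write $q=e^{-t^2/2}$ with $t\ge4$. Now $1<K\le N\le\lambda^2$, which gives $t\le2\sqrt\ell$ and $m\le d\lambda^2/\epsilon$. Define
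$$k=\Big\lfloor\frac{D}{2000\,\ell^3}\Big\rfloor,\qquad b=4\sqrt\ell,\qquad\theta=\min\Big\{\frac1{3b},\ \frac{k\lambda}{40\,bm}\Big\},$$
$$\beta=\frac b{\sqrt D},\qquad s=\frac t{\sqrt D},\qquad s'=\frac{t+1/t}{\sqrt D},\qquad\mu=\frac{600\,\epsilon t}{q}.$$
For $C$ large, $k\ge1$. We have $s'\le\beta$ and $\beta\theta\le1/(3\sqrt D)\le1/(2\sqrt d)$. Also $\lambda\theta\ge c\,\epsilon K/\ell^{7/2}$ with $c$ independent of $c_1$, whereas $\mu t\le2400\,c_1\epsilon K/\ell^{7/2}$. For small enough $c_1$ it follows that $\mu\le\lambda\theta/(12t)$ and $\mu\le\epsilon K/2\le1/2$. Hence (1) holds.

The target will be $g_v$, with $v$ uniformly random.

*Step 1: any one output is acceptable for few targets.* Let $s''=(t+2/t)/\sqrt D$. Since $D$ is much larger than $t^4$, (F2) and the inequality $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$ give
$$\Pr(s'\le u\cdot v\le s'')\ \ge\ \frac{(1-s''^2)^{D/2}}{5t}\ \ge\ \frac{e^{-t^2/2-3}}{5t}\ \ge\ \frac q{125\,t}.$$
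Suppose $v\cdot v'\le1/2$. Given a value of $u\cdot v$ in $[s',s'']$, the variable $u\cdot v'$ is symmetric about a number that is at most $s''/2<s$. So $u\cdot v'<s$ with conditional probability at least $1/2$. By (2),
$$\mathbb P(g_v\ne g_{v'})\ge\frac{\mu q}{250\,t}>2\epsilon.$$
The vectors $v$ for which a given output is acceptable therefore lie in a cap $\{v\cdot v_0>1/2\}$. By (F1) its mass is at most $e^{-D/8}\le q^k$.

*Step 2: the pool is unhelpful.* We claim that with probability at least $0.8$, all of the following hold.

1. There are at most $e^{6\ell}$ ring points.
2. Any $k$ distinct ring points satisfy $\|u_1+\dots+u_k\|^2\le k(1+t^{-2})$.
3. At most $k$ background points lie in $W$.
4. $g_v=g_0$ on all pool points outside $W$.

The expected number of ring points is $m\mu\le d\lambda^4\le e^{4\ell}$. By Lemma 1, the expected number of background points in $W$ is at most $2b\theta m/\lambda\le k/20$. The same lemma bounds the expected number of points violating property 4 by $4m\theta e^{-8\ell}\le4e^{-7\ell}$. So properties 1, 3 and 4 each fail with probability at most $0.05$.

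For property 2, condition on which pool points are ring points. Their $u$-coordinates are independent and uniform. Let $S$ be the sum of $k$ of them, and let $Z$ be an independent standard Gaussian in $\mathbb R^D$. For $0<\zeta<1$, (F1) yields
$$\mathbb E\,e^{\zeta D\|S\|^2/2k}=\mathbb E\,e^{\sqrt{\zeta D/k}\,Z\cdot S}\le\mathbb E\,e^{\zeta\|Z\|^2/2}=(1-\zeta)^{-D/2}.$$
Taking $\eta=t^{-2}$ and $\zeta=\eta/(1+\eta)$,
$$\Pr\big(\|S\|^2>k(1+\eta)\big)\le\big((1+\eta)e^{-\eta}\big)^{D/2}\le e^{-D\eta^2/8}\le e^{-D/(128\ell^2)}.$$
Under property 1 there are at most $e^{6\ell k}\le e^{D/(300\ell^2)}$ subsets to consider. A union bound gives failure probability at most $0.05$, proving the claim.

By (2) and (F1), property 2 implies that any $k$ given ring points are all positive with probability, over $v$, at most
$$\Pr(v\cdot S\ge ks)\le\exp\Big(-\frac{kt^2}{2(1+t^{-2})}\Big)\le(2q)^k.\tag{3}$$

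*Step 3: counting paths.* Let $L=\lfloor k/(100q)\rfloor\ge k$. Fix the learner's coins and a pool with properties 1–3, and assume without loss of generality that no query is repeated.

There are at most $2^k$ ways to label the background points in $W$. Fix one, and answer queries outside $W$ according to $g_0$. The learner is then a decision tree of depth at most $L$ that queries only ring points. Cut off each path at its $k$th positive answer, if it has one. A path is determined by the positions of its positive answers, so the tree has at most $\sum_{j\le k}\binom Lj\le(eL/k)^k$ paths.

Every $v$ with property 4 follows a path in one of these trees. By (3), a path with $k$ positive answers is followed by a set of $v$ of mass at most $(2q)^k$. Any other path ends in an output, which by Step 1 is acceptable on mass at most $q^k$. The overall success probability is thus at most
$$0.2+2^k\Big(\frac{eL}k\Big)^k(2q)^k\ \le\ 0.2+\frac{4e}{100}\ <\ \frac34 .$$
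Hence $L^*\ge k/(100q)\ge c\,dK/\ell^{15/2}$. ∎

### 2.4 Upper bound

The matching algorithm has two stages. The first halves the angular uncertainty for as long as the pool can support it, and uses only $\mathbb P\ge\sigma/\lambda$. The second is essentially the strategy of Cohn, Atlas and Ladner [6], which queries any point whose label is in doubt. It uses only $\mathbb P\le\lambda\sigma$.

Call a set of points *$(w,r)$-separating* if, whenever two hypotheses are within angle $r$ of $w$ and at angle more than $r/2$ from each other, they disagree somewhere on the set. Whether a set has this property does not depend on $\mathbb P$.

Let $C_0$ and then $C_1$ be large absolute constants, and put
$$\Delta=\max\{C_1d\lambda/m,\ \epsilon/\lambda\},\qquad n=\lceil20d/\epsilon\rceil\le m/2.$$
The main case is $\Delta\le\pi/8$.

> **Stage 1** (first half of the pool). Start with any unit vector $w$, and $r=\pi$. While $r\ge2\Delta$:
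> - Draw batches of $\lceil C_0d\lambda/r\rceil$ points until one contains a $(w,r)$-separating set of size at most $C_0d$. Query this set.
> - Replace $w$ by a unit vector within angle $r$ of it that fits the answers. Halve $r$.
>
> **Stage 2** (fresh points $x_1,\dots,x_n$). Take the chart with pole $w$ and scale $\theta=\tan r$. Let $M=n\lambda\theta$ and $b=\sqrt{2\ln(40M)}$, and let $W$ be as in Lemma 1. For $i=1,\dots,n$:
> - If $x_i\notin W$, give it the label $h_w(x_i)$.
> - Otherwise, if all hypotheses of the chart that fit the labels of $x_1,\dots,x_{i-1}$ agree on $x_i$, give it their label.
> - Otherwise, query $x_i$.
>
> Return the maximum-margin homogeneous separator of $x_1,\dots,x_n$.

By the definition of a separating set, the target stays within angle $r$ of $w$ throughout Stage 1. We first check that such sets are easy to come by.

**Lemma 6** *If $\mathbb P\ge\sigma/\lambda$, each batch in Stage 1 contains a separating set of the required size with probability at least $1/2$.*

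*Proof.* If $r>\pi/4$, let $B$ be the whole sphere. Otherwise let $B$ be the band of Lemma 1 with $b=4$ and $\theta=\tan r\le2r$. In either case $\sigma(B)\le16r$. Each pair that must be separated disagrees on a subset of $B$ of $\sigma$-mass at least
$$\frac r{2\pi}-8re^{-8}\ge\frac r7.$$
In particular $\sigma(B)\ge r/7$, and these disagreement sets have mass at least $1/112$ under $\sigma(\cdot\mid B)$.

The disagreement sets form a class of VC dimension $O(d)$. By the $\epsilon$-net theorem [4], $O(d)$ independent draws from $\sigma(\cdot\mid B)$ meet all of them with probability at least $3/4$.

Now $\mathbb P$ is a mixture in which $\sigma(\cdot\mid B)$ has weight at least $r/(7\lambda)$. For $C_0$ large, a batch includes enough draws from this component with probability at least $3/4$. ∎

The next lemma is the source of the exponent $\alpha$ in the upper bound. A point in doubt cuts off either a thin or a thick piece of the version space. Thin cuts are unlikely because the density is bounded, and a convex set has room for only so many thick ones.

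**Lemma 7** *Let $\mathbb P\le\lambda\sigma$. Fix a chart that either contains the target $h^*$ or has scale $\theta\ge1$. Let $E_i$ be the event that some hypothesis of the chart agrees with $h^*$ on $x_1,\dots,x_{i-1}$ but not on $x_i$. Then*
$$\sum_{i=1}^n\Pr(E_i)\le975\sqrt d\,(n\lambda\theta)^\alpha .$$

*Proof.* Since $\sum_{i\le n}i^{\alpha-1}\le n^\alpha/\alpha\le3n^\alpha$, it is enough to show
$$\Pr(E_i)\le325\sqrt d\,(i\lambda\theta)^\alpha/i.$$
Put $\gamma=324(i\lambda\theta)^{-2/d}$, so that $\sqrt d\lambda\theta\gamma=324\sqrt d\,(i\lambda\theta)^\alpha/i$.

We always have $\Pr(E_i)\le\sqrt d\lambda\theta$. This is trivial if $\theta\ge1$, and if the chart contains $h^*$ it holds because $E_i$ forces $|\xi_i|\le\theta$. So we may assume $\gamma\le1$.

Write $y_j=h^*(x_j)$ and $f_j(v)=y_j(\xi_j/\theta+v\cdot u_j)$. Let $V$ be the set of $v$ in the unit ball with $f_j(v)\ge0$ for all $j<i$. On $E_i$, the set $V$ is nonempty and $\min_Vf_i\le0$.

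*Thin cuts: $-\gamma\le\min_Vf_i\le0$.* Given $V$ and $u_i$, this confines $\xi_i$ to two intervals of length $\theta\gamma$, one for each value of $y_i$. Its probability is therefore at most $\sqrt d\lambda\theta\gamma$.

*Thick cuts: $\min_Vf_i<-\gamma$.* Call an index $j\le i$ *deep* if some $v_j$ in the unit ball has $f_j(v_j)<-\gamma$ and $f_l(v_j)\ge0$ for all other $l\le i$. A thick cut makes $i$ deep. We will bound the number of deep indices for every possible sample.

Let $a_j=-y_ju_j$. For distinct deep indices $j,l$,
$$a_j\cdot(v_j-v_l)=f_j(v_l)-f_j(v_j)>\gamma .$$
Choose $r_j\ge1$ so that $z_j=v_j+r_ja_j$ has length $2$. Then
$$\|z_j-z_l\|^2\ \ge\ 4\,(v_j-v_l)\cdot(r_ja_j-r_la_l)\ >\ 8\gamma .$$
So the unit vectors $z_j/2$ are more than $\delta=\sqrt{2\gamma}$ apart. The balls of radius $\delta/2$ around them are disjoint, and lie between the spheres of radii $1\pm\delta/2$ in $\mathbb R^D$. Comparing volumes, their number is at most
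$$2D(1+2/\delta)^{D-1}\le2d\,(3/\sqrt\gamma)^{d-2}=2d\,6^{-(d-2)}(i\lambda\theta)^\alpha\le(i\lambda\theta)^\alpha .$$
The points $x_1,\dots,x_i$ are exchangeable, so $i$ is deep with probability at most $(i\lambda\theta)^\alpha/i$. Adding the two cases finishes the proof. ∎

**Theorem 8** *There is a learner which, given $d,\lambda,\epsilon,m$ but not $\mathbb P$, achieves error at most $\epsilon$ with probability at least $3/4$ for every $\mathbb P\in\mathcal U_\lambda$ and every target, using at most*
$$C\,d\big(\ln(\lambda/\epsilon)+(1+K)\sqrt\Lambda\big)\ \text{ labels.}$$

*Proof.* We first recall the leave-one-out bound [16]. Almost surely, $n+1$ correctly labeled points are strictly separable. By the optimality conditions and Carathéodory's theorem, their maximum-margin separator is determined by at most $d$ of them, and deleting any other point leaves it unchanged. So the separator computed from $n$ correctly labeled points has expected error at most $d/(n+1)$. Its error exceeds $\epsilon$ with probability at most $0.05$.

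Querying all $n$ points thus costs $O(d/\epsilon)$ labels and succeeds. It remains to prove the bound with $N^\alpha$ in place of $K$.

*Case one: $\Delta\le\pi/8$.* Stage 1 makes $O(d\ln(\lambda/\epsilon))$ queries. By Lemma 6 and a geometric sum, the expected number of points it draws is $O(d\lambda/\Delta)$, which is at most $m/40$ for $C_1$ large. So it exhausts its half of the pool with probability at most $0.05$.

Otherwise it ends with $\Delta\le r<2\Delta\le\pi/4$. The chart of Stage 2 then contains the target, and $\Delta\le\theta\le4\Delta$. In the present case $N=d\lambda^2/(\epsilon m)$, so
$$1\le M\le Cd(1+N),\qquad \ln(40M)\le C\ell .$$

By Lemma 1, the probability that $h_w$ mislabels some $x_i\notin W$ is at most $2Me^{-b^2/2}=0.05$. If this does not happen, then by induction every assigned label is correct, and $x_i$ is queried only when $x_i\in W$ and $E_i$ occurs. By Lemmas 1 and 7, the expected number of such $i$ is at most
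$$\min\{2bM,\ 975\sqrt d\,M^\alpha\}\le C\sqrt\Lambda\,M^\alpha\le Cd\sqrt\Lambda\,(1+N^\alpha).$$
For the first inequality, use the second term when $d\le\ell$. When $d>\ell$, use the first term together with $b\le C\sqrt\ell$ and $M^{2/d}\le C$.

Halt if Stage 2 asks for more than $20$ times this many labels, which adds at most $0.05$ to the failure probability. The four sources of failure total at most $0.2$.

*Case two: $\Delta>\pi/8$.* Here $m=O(d\lambda)$, so $N=\Omega(\lambda/\epsilon)$. Since $m\ge50d/\epsilon$, also $\lambda=\Omega(1/\epsilon)$. If $d\ge4$, then $\alpha\ge1/2$ and $N^\alpha=\Omega(1/\epsilon)$, so querying all $n$ points is good enough.

If $d=3$, run Stage 2 alone, with $W$ the whole sphere and all of $\mathcal H$ in place of the chart. A constant number of charts of scale $1$ cover $\mathcal H$. By Lemma 7 the expected number of queries is $O((n\lambda)^\alpha)=O(N^\alpha)$, and we halt at $20$ times this bound as before. ∎

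**Corollary 9** *The bounds $(*)$ hold. In particular, for fixed $d$ and $\epsilon\le\lambda^{-2}$,*
$$L^*=\Theta\Big(\log\frac1\epsilon+\Big(\frac{\lambda^2}{\epsilon m}\Big)^{1-2/d}\Big).$$

*Proof.* The upper bound is Theorem 8. For the lower bound, combine Lemma 2 with Theorem 5 when $d\ge C\ell^3$. Otherwise $d^{5/2}=O(\Lambda^{15/2})$, and Theorem 4 takes the place of Theorem 5. If $\epsilon\le\lambda^{-2}$, then $\ln(\lambda/\epsilon)\le\frac32\ln(1/\epsilon)$ and $K=(d\lambda^2/\epsilon m)^\alpha$. ∎

## 3 Examples

### 3.1 One distribution for every pool size

The distribution in Theorem 4 was chosen with $m$ in mind. By placing rings of different scales around different poles, we get a single learning problem that traces out the whole curve.

**Theorem 10** *For any $d\ge3$, $\lambda\ge2$ and $\epsilon\le\min\{\lambda^{-2},1/100\}$, there is a $\mathbb P\in\mathcal U_\lambda$ such that for all $m\ge50d/\epsilon$,*
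$$L_{\mathbb P}(\epsilon,m)=\Theta\Big(\log\frac1\epsilon+\Big(\frac{\lambda^2}{\epsilon m}\Big)^{1-2/d}\Big),$$
*with constants depending only on $d$.*

*Proof.* Theorem 8 and Lemma 2 apply to every $\mathbb P\in\mathcal U_\lambda$, since $1/\lambda\ge\sqrt\epsilon$. Only the second term of the lower bound needs proof. For $r=0,1,\dots$, let
$$m_r=2^r\cdot\frac{50d}\epsilon,\qquad\theta_r=\frac\lambda{2m_r},\qquad p_r=\Big(\frac{72000\cdot2^rd^{3/2}}{\lambda^2}\Big)^\alpha .$$
Let $R$ be the last index with $p_R<1/2$. The second term is $O_d(1)$ for $m>m_R$. If there is no such index, it is $O_d(1)$ for all $m$ and we take $\mathbb P=\sigma$.

For $r\le R$ we have $p_r\ge72000\epsilon$, so $p_r=p(\theta_r)$. Lemma 3 then supplies a ring $A_r$, a band $W_r$ and a weight $\mu_r=10\epsilon/p_r$. Put the poles $w_r$ in a common plane, at angles $\pi r/(R+1)$. Note that $(R+1)^2\le(2\log_2\lambda)^2\le5\lambda$.

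Each ring barely meets the other bands. If $x\in A_r\cap W_j$ with $j\neq r$, then in coordinates about $w_r$ we have $|u\cdot w_j|\le3\theta_0$. The component of $w_j$ orthogonal to $w_r$ has length at least $2/(R+1)$, and (F2) gives $\Pr(|u\cdot v|\le a)\le a\sqrt d$ for unit $v$. So the other bands cover a fraction of $A_r$ that is at most
$$\tfrac32\sqrt d\,\theta_0(R+1)^2\le\tfrac1{10}.$$
Let $A_r'$ be the uncovered part.

To build $\mathbb P$, start with $\sigma/\lambda$ and add density $\mu_r/\sigma(A_r)$ on each $A_r'$. Spread the remaining mass uniformly outside all the bands. Geometric sums give $\sum_r\mu_r\le1/2$ and $\sum_r\sigma(W_r)\le1/2$, so $\mathbb P\in\mathcal U_\lambda$ as before.

Given $m\le m_R$, take the least $r$ with $m\le m_r$, and work in the $r$th chart. For every unit $v$, the hypothesis $g_v$ is positive on at least a $p_r/2$ fraction of $A_r$. On average over $v$, the covered part accounts for at most $p_r/10$ of this. So for at least half of all $v$ it accounts for at most $p_r/4$, and then $\mathbb P(g_v\ne g_0)\ge\mu_rp_r/4>2\epsilon$.

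Repeat the proof of Theorem 4 with $v$ drawn uniformly from these vectors. Inside $W_r$ there are only background points and points of the $r$th ring, and each ring query is now positive with probability at most $2p_r$. We obtain $L_{\mathbb P}(\epsilon,m)\ge1/(6p_r)$, which suffices since $m_r\le2m$. ∎

### 3.2 The splitting index

Recall the definition from [7]. A point *$\rho$-splits* a finite set of pairs of hypotheses if, whichever label it has, at least a $\rho$ fraction of the pairs lose a member. The class is *$(\rho,\epsilon,\tau)$-splittable* if, for every finite set of pairs at distance more than $\epsilon$, the points that $\rho$-split it have mass at least $\tau$.

Corollary 14 of [7] says that $\mathcal H$ is $(1/4,\epsilon,c\epsilon/\lambda^2)$-splittable under every $\mathbb P\in\mathcal U_\lambda$. For small $\epsilon$ this value of $\tau$ is optimal in every dimension, even if $1/4$ is replaced by a smaller constant.

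**Claim 11** *For each $0<\rho<1$ there is a constant $C_\rho$, independent of $d$ and $\lambda$, with the following property. If $\epsilon\le1/(C_\rho\sqrt d)$, then $\mathcal H$ is not $(\rho,\epsilon,C_\rho\epsilon/\lambda^2)$-splittable under some $\mathbb P\in\mathcal U_\lambda$.*

*Proof.* Let $p=\rho/3$, and choose $s,s'$ with $\Pr(u\cdot v\ge s)=p$ and $\Pr(u\cdot v\ge s')=p/2$. For $D\ge3$, (F2) gives $s'-s\ge p/\sqrt D$. For $D=2$, the difference is a positive number depending only on $\rho$. So for $C_\rho$ large, (1) holds with $\beta=1$, $\mu=10\epsilon/p$ and $\theta=C'\epsilon/\lambda$, where $C'$ depends only on $\rho$.

By uniform convergence, there is a finite set of unit vectors $v$ such that each cap of mass $p$ contains at most a $2p$ fraction of them. Take the pairs $\{g_0,g_v\}$; each is at distance at least $5\epsilon$.

A point that $\rho$-splits these pairs must have $g_v\ne g_0$ for at least a $\rho$ fraction of the $v$. Such points lie in $W\setminus A$, where $\mathbb P=\sigma/\lambda$. By Markov's inequality their $\sigma$-mass is at most $\theta/(\pi\rho)$. Their $\mathbb P$-mass is thus at most $C'\epsilon/(\pi\rho\lambda^2)$. ∎

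### 3.3 Adversarial noise

Suppose the labels come from a fixed function that differs from the target on mass at most $\nu$. Under the uniform distribution, $\mathrm{poly}(d,\log1/\epsilon)$ labels still suffice when $\nu$ is a small constant times $\epsilon$ [1]. Under near-uniform distributions, however, a large pool helps only through rare points, and these are cheap to corrupt.

**Claim 12** *For every $\nu>0$ there is a $\mathbb P\in\mathcal U_\lambda$ such that any learner which, under all such corruptions, gets within $\epsilon$ of the target with probability $3/4$ needs*
$$\frac cd\,\min\Big\{\frac1\epsilon,\ \Big(\frac\lambda\epsilon\Big)^\alpha,\ \Big(\frac{\lambda^2\nu}\epsilon\Big)^\alpha\Big\}$$
*labels, even if it may query any point of the sphere.*

*Proof.* Take $\theta=\min\{1/(2\sqrt d),\lambda\nu\}$ and $p=p(\theta)$. For small $c$, the stated bound is at most $1/(2p)$. One label is always needed, so assume $p<1/2$ and use Lemma 3.

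When the target is $g_v$, answer according to $g_v$ on $A$ and according to $g_0$ elsewhere. The corrupted points lie in $W\setminus A$ and have mass at most $\theta/(\pi\lambda)\le\nu$. For random $v$, any given query distinguishes these answers from $g_0$ with probability at most $p$. The coupling in Theorem 4 now gives $Lp\ge1/2$. ∎

Thus for fixed $d$, with $\epsilon\le\lambda^{-2}$ and $\nu$ proportional to $\epsilon$, no amount of unlabeled data avoids a cost of $\Omega(\lambda^{2-4/d})$ labels.

## 4 Related work and open problems

For $\mathcal U_\lambda$, the earlier bounds we know of are upper bounds at the two ends of the curve. Besides [7, 11], Hanneke [12] showed that a density ratio of $\lambda$ multiplies the disagreement coefficient by at most $\lambda^2$. This gives label bounds proportional to $\lambda^2$ from a pool of roughly supervised size. In fixed dimension, Theorem 8 replaces that factor by an additive $\lambda^{2-4/d}$.

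The closest lower bounds are the following. Hopkins, Kane and Lovett [13] pack caps to show that non-homogeneous separators on the uniform ball in $\mathbb R^n$ need $\Omega_n(\epsilon^{-(n-1)/(n+1)})$ labels; with $n=d-1$ this is our exponent $\alpha$. Sharma [15] shows that $\tilde O(d\log1/\epsilon)$ labels suffice under any positive density if the pool is unlimited, but that for any unlabeled budget fixed in advance, some positive density forces $\Omega(1/\epsilon)$ labels. He also obtains the rate $\tilde\Theta(\epsilon^{-\alpha})$, in fixed dimension and under any fixed budget, for a class of heavy-tailed distributions. Our ring shares with these constructions, and with the example in [7], the idea of making the informative points rare. Their label bounds do not vary with the size of the budget, and that dependence is what we determine here.

Diakonikolas, Kane and Ma [8] prove a bound that does depend on the pool, logarithmically: biased Gaussian halfspaces need $\tilde\Omega(d/(\epsilon\log m))$ labels. The use of nearly orthogonal pool points and the count of paths in Theorem 5 follow their proof.

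In the upper bound, Stage 1 is margin-based localization [2, 3], arranged so that the learner need not know which points came from the uniform component. Lemma 7 is a counterpart of bounds on the mass outside a random polytope under a bounded density [5]. Such bounds were connected to active learning by El-Yaniv and Wiener [10]. The device of pushing points outward to a sphere comes from Dudley's approximation of convex bodies [9].

Several questions remain. When $d$ grows, the terms involving $K$ in $(*)$ differ by a factor of order $\Lambda^8$, and we do not know the right logarithmic correction. The first terms differ when $\lambda$ is superpolynomial in $1/\epsilon$. Stage 1 finds separating sets by exhaustive search, and it would be good to attain the whole curve in polynomial time without knowing $\mathbb P$. Finally, Claim 12 suggests that in fixed dimension, noise of rate $\nu$ acts like a pool of size $1/\nu$, but we have proved only the lower bound.
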